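# DENSITY OF ZONAL TRANSLATION NETWORKS ON SUBSETS OF THE SPHERE AND THE EXISTENCE OF BOUNDED NETWORK OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zonal translation networks with free centers and an arbitrary continuous activation are studied on proper open subsets of $S^q$, $q\ge2$. Let $D$ be the Beurling–Malliavin density of the set of degrees at which the Legendre coefficients of the activation do not vanish. The networks are shown to be dense, for locally uniform convergence, whenever a geometric quantity, the normal thickness of the subset, is at most $2\pi D$. For every convex subset this is the best sufficient condition in terms of $D$. For caps and centrally symmetric convex subsets it is necessary and sufficient for each individual activation. On a convex subset, locally convergent linear network operators that are uniformly bounded in $L^2(S^q)$ exist if and only if the diameter is at most $2\pi$ times the lower uniform density of the same degrees. Such operators are constructed and their degree of approximation is estimated.

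2020 *Mathematics Subject Classification*: 41A30, 41A36, 42C30, 43A90.

*Key words and phrases*: Spherical harmonics, Zonal translation networks, Beurling–Malliavin density, Support theorem.

## 1. Introduction

Two questions underlie the theory of approximation by networks: when the networks are dense, and how good approximants can be constructed. For the networks $\sum c_j\phi(a_j\cdot x+b_j)$ on $R^d$ with continuous $\phi$, the first was settled by H. N. Mhaskar and C. A. Micchelli [1] and by M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken [2]. These networks are dense on every compact set exactly when $\phi$ is not a polynomial.

On the sphere there are no dilations, and the answer is different. Let $q\ge2$, let $\sigma$ be the normalized measure on $S^q\subset R^{q+1}$, and let $p_l$ be the Legendre polynomial of $S^q$ with $p_l(1)=1$. For $\phi\in C[-1,1]$ put

$$\mathcal N_\phi=\operatorname{span}\{\phi(x\cdot y):y\in S^q\},\qquad \hat\phi(l)=\int_{S^q}\phi(x\cdot y)p_l(x\cdot y)\,d\sigma(y),$$

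and $\Lambda_\phi=\{l:\hat\phi(l)\ne0\}$. X. Sun and E. W. Cheney [3] showed that $\mathcal N_\phi$ is dense in $C(S^q)$ if and only if no $\hat\phi(l)$ vanishes. Under this hypothesis H. N. Mhaskar, F. J. Narcowich and J. D. Ward [4] proved Jackson estimates, and B. Sheng, J. Wang and S. Zhou [5] converted bounded polynomial operators into network operators.

The hypothesis fails, by parity, for $t_+^k$, $\tanh t$ and the logistic function. One then restricts the parity of the target or works on a hemisphere (see [6], and [7] for recent sharp rates). Thus missing coefficients can be paid for by shrinking the domain. We shall determine the terms of this exchange for arbitrary sets of missing coefficients.

Throughout, $\Omega\ne S^q$ is a nonempty open set. We call $\phi$ *universal on* $\Omega$ if $\mathcal N_\phi$ is dense in $C(K)$ for every compact $K\subset\Omega$. We call $\Omega$ *convex* if it is the intersection of $S^q$ with an open convex cone.

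Two densities of a set $\Lambda$ of nonnegative integers will occur. A system of disjoint intervals $I_n=(u_n,v_n]$, $u_n\ge1$, is *long* if $\sum|I_n|^2/u_n^2=\infty$. The Beurling–Malliavin density [8] and the lower uniform density are

$$D(\Lambda)=\sup\{d:\ \#(\Lambda\cap I_n)\ge d|I_n|\text{ for all }n,\text{ for some long system}\},$$

$$D_-(\Lambda)=\lim_{T\to\infty}\ \inf_{u\ge0}\frac{\#(\Lambda\cap(u,u+T])}{T}\le D(\Lambda).$$

A *normal* of a nonempty closed set $F\ne S^q$ is a unit speed great circle $\gamma$ such that $\gamma(0)\in F$ and $\operatorname{dist}(\gamma(-s),F)=s$ for some $s\in(0,\pi)$. Its *length* is the largest $t\in[0,2\pi)$ with $\gamma(t)\in F$; this is at most $2\pi-2s$. Let $\ell(F)$ be the infimum of the lengths of the normals of $F$. The *normal thickness* of $\Omega$ is

$$\operatorname{th}(\Omega)=\sup\{\ell(F):F\subset\Omega\text{ compact and nonempty}\}.$$

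The inradius $r(\Omega)$ is the supremum of the radii of the caps in $\Omega$.

In Section 4 we prove, for every $\Omega$ and every $\phi$, that

$$\operatorname{th}(\Omega)\le2\pi D(\Lambda_\phi)\ \Longrightarrow\ \phi\text{ is universal on }\Omega\ \Longrightarrow\ r(\Omega)\le\pi D(\Lambda_\phi).$$

For caps and centrally symmetric convex sets the two conditions coincide, so all universal activations are characterized. In Section 5 we show that on any convex set the first condition is sharp: all $\phi$ with $D(\Lambda_\phi)\ge d$ are universal if and only if $\operatorname{th}(\Omega)\le2\pi d$. We do not classify the individual activations that satisfy only the second condition. In Section 6 we show that, for convex $\Omega$, locally convergent network operators uniformly bounded in $L^2(S^q)$ exist if and only if $\operatorname{diam}\Omega\le2\pi D_-(\Lambda_\phi)$.

The necessary condition and the case of caps are close to classical results. They can be obtained from the theorem of Beurling and Malliavin and the Paley–Wiener theory of the sphere (see [9]). That reduction sees only the inscribed and circumscribed caps. The main new result is a support theorem which applies the density along each single normal, together with the construction showing that it is sharp. Its model is the microlocal form of Holmgren's theorem [10, Section 8.5], as used by J. Boman and E. T. Quinto [11]. The diameter condition is analogous to the geometric control condition of [12]. Our principal tool is the family of coherent states of the sphere (see [13]).

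Below, $C$ and $c$ denote positive constants, and $A=O(B)$ means $|A|\le CB$.

## 2. Some Preliminaries on Spherical Harmonics and Exponential Sums

Put $\lambda=(q-1)/2$. Let $H_l$ be the space of spherical harmonics of degree $l$. Its dimension $d_l$ is a polynomial in $l$ of degree $q-1$, and the projection $Y_l$ onto $H_l$ has kernel $d_lp_l(x\cdot y)$. The Funk–Hecke formula reads

$$\int\phi(x\cdot y)P(x)\,d\sigma(x)=\hat\phi(l)P(y),\qquad P\in H_l.$$

The operator $A=(\lambda^2-\Delta)^{1/2}$ equals $l+\lambda$ on $H_l$. By the finite speed of propagation of waves, $\cos(tA)$ enlarges supports by at most $|t|$. The open cap with center $y$ and radius $s$ is denoted by $B(y,s)$.

Let $S_y$ be the unit sphere of $y^\perp$, with normalized measure $db$. Let $V=\{y+ib:y\in S^q,\ b\in S_y\}$. To $\zeta=y+ib\in V$ we attach the great circle $\gamma_\zeta(t)=y\cos t+b\sin t$. Then

$$|x\cdot\zeta|\le1,\qquad \operatorname{Re}(e^{-it}x\cdot\zeta)=x\cdot\gamma_\zeta(t).\tag{2.1}$$

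In particular $x\cdot\zeta=e^{it}$ if and only if $x=\gamma_\zeta(t)$. The function $(x\cdot\zeta)^l$ belongs to $H_l$, and Laplace's formula states that

$$p_l(x\cdot y)=\int_{S_y}(x\cdot(y+ib))^l\,db.\tag{2.2}$$

Complex degrees will be written $\nu=\xi-i\tau$. For $\xi>0$ we take the principal branch of $z^\nu$, with $0^\nu=0$, so that $|z^\nu|=|z|^\xi e^{\tau\arg z}$.

**Lemma 2.1.** *The space $\mathcal N_\phi$ is dense in $C(K)$ if and only if no nonzero measure $\mu$ on $K$ satisfies $Y_l\mu=0$ for all $l\in\Lambda_\phi$.*

*Proof.* The continuous function $y\mapsto\int\phi(x\cdot y)d\mu(x)$ has the projections $\hat\phi(l)Y_l\mu$. Apply the Hahn–Banach theorem. ∎

Let $m_0$ be the unit mass at $0$. For $0<\theta<\pi$ let

$$dm_\theta(t)=2^{\lambda-1}c_q(\sin\theta)^{1-2\lambda}(\cos t-\cos\theta)^{\lambda-1}dt,\qquad|t|<\theta,$$

where $c_q^{-1}=\int_{-1}^1(1-u^2)^{\lambda-1}du$. The next lemma is the Mehler–Dirichlet formula with a remainder for complex degrees.

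**Lemma 2.2.** *We have $p_l(\cos\theta)=\int e^{i(l+\lambda)t}dm_\theta(t)$. If $\pi/2<R'<\pi$, $\theta=\operatorname{dist}(x,y)\le R'$ and $\xi>0$, then $\|m_\theta\|\le C$ and*

$$\Big|\int e^{i(\nu+\lambda)t}dm_\theta(t)-\int_{S_y}(x\cdot(y+ib))^\nu db\Big|\le C|\cos R'|^\xi e^{\pi|\tau|},$$

*where $C$ depends only on $q$ and $R'$.*

*Proof.* The bound on the mass and the case $\theta=0$ are immediate. For $\theta>0$ the integral over $S_y$ equals

$$-ic_q(\sin\theta)^{1-2\lambda}\int z^\nu(1-2z\cos\theta+z^2)^{\lambda-1}dz,$$

taken along the chord from $e^{-i\theta}$ to $e^{i\theta}$. The same expression, taken along the arc through $1$, is the integral against $m_\theta$. By Cauchy's theorem they agree if $\theta\le\pi/2$ or if $\nu$ is a nonnegative integer. Otherwise they differ by the integrals along the two sides of the slit $[\cos\theta,0]$, which obey the stated bound. ∎

The following uniqueness property of spherical means is classical (cf. [14]).

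**Lemma 2.3.** *Let $\mu$ be a measure, $O$ an open neighborhood of $y_0$, and $0<s<\pi$. Suppose that $\int g(x\cdot y)d\mu(x)=0$ for all $y\in O$ and all $g\in C^\infty[-1,1]$ supported in $(\cos s,1]$. Then $\mu=0$ on $B(y_0,s)$.*

*Proof.* Apply the hypothesis to $\int_{-1}^tg$ and differentiate in $y$. This gives $\int(x\cdot v)g(x\cdot y)d\mu=0$ for $v\perp y$. Applying the hypothesis to $tg(t)$ gives the same for $v=y$. Hence $(x\cdot v)\mu$ satisfies the hypothesis for every $v\in R^{q+1}$. By induction $g(x\cdot y_0)\mu$ annihilates all polynomials, so it is zero. ∎

We also need four known results in one variable.

**Lemma 2.4** (Beurling–Malliavin). *If $\rho>\pi D(\Lambda)$, some nonzero measure on $[-\rho,\rho]$ annihilates all the functions $e^{\pm i(l+\lambda)t}$, $l\in\Lambda$.*

*Proof.* See [8] and [15]. ∎

**Lemma 2.5** (Beurling's minimum principle). *Let $u\ge0$ be superharmonic in the half-plane $\tau>0$. Suppose that $u\ge c\tau$ on a Borel set $E\subset\{\tau>0,\ |\nu|\ge1\}$ with $\iint_E|\nu|^{-2}d\xi\,d\tau=\infty$. Then $u\ge c\tau$ in the whole half-plane.*

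*Proof.* This says that $E$ is not minimally thin at infinity. See [16] and [17]. ∎

**Lemma 2.6** (Turán). *If $p(t)=\sum c_ke^{ikt}$ has at most $n$ terms and $0<\eta\le1$, then $\max|c_k|\le(C/\eta)^n\max_{|t|\le\eta}|p(t)|$, with an absolute constant $C$.*

*Proof.* See [18]. ∎

**Lemma 2.7** (Beurling, Kahane, Landau). *Let $\Gamma\subset R$ be separated, with lower and upper uniform densities $\delta_-$ and $\delta_+$. Let $J$ be a compact interval.*

(i) *If $|J|>2\pi\delta_+$, then $\sum|c_\gamma|^2\le C\int_J|\sum_{\gamma\in\Gamma}c_\gamma e^{i\gamma t}|^2dt$ for all finite sums.*

(ii) *If $|J|<2\pi\delta_-$, then $\sup_R|H|\le C\sup_\Gamma|H|$ for all bounded $H$ with spectrum in $J$.*

(iii) *If $|J|>2\pi\delta_-$, then $\sum_{\gamma\in\Gamma}|\int_Jh(t)e^{-i\gamma t}dt|^2$ has infimum $0$ on the unit sphere of $L^2(J)$.*

*Proof.* See [19] and [20]. ∎

## 3. The Normal Thickness of Spherical Sets

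In this section we compare $\operatorname{th}(\Omega)$ with familiar quantities.

**Lemma 3.1.** *Every nonempty compact $F\subset\Omega$ satisfies $\ell(F)<\operatorname{th}(\Omega)$. Moreover $2r(\Omega)\le\operatorname{th}(\Omega)$, with equality if $\Omega$ is a cap.*

*Proof.* Let $F'\subset\Omega$ be the closed $\varepsilon$-neighborhood of $F$. Let $\gamma$ be a normal of $F'$, and take $s$ in its definition so small that $s+\varepsilon<\pi$. Then $\operatorname{dist}(\gamma(-s),F)=s+\varepsilon$, so a point of $F$ within $\varepsilon$ of $\gamma(0)$ must be $\gamma(\varepsilon)$. Thus $\gamma(\cdot+\varepsilon)$ is a normal of $F$, of some length $\ell\le2\pi-2s-2\varepsilon$. Since $\gamma(\ell+2\varepsilon)\in F'$, we get $\ell(F')\ge\ell(F)+2\varepsilon$.

The normals of a closed cap of radius $\rho$ have length $2\rho$. Conversely, if $\{o\}\ne F\subset B(o,\rho)$, a point of $F$ nearest to $-o$ gives a normal with $s>\pi-\rho$, whose length is less than $2\rho$. ∎

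For $L\subset S^q$ let $L^\circ=\{v\in S^q:x\cdot v\ge0\text{ for all }x\in L\}$. The width of a convex set is $\operatorname{wid}(\Omega)=\pi-\operatorname{diam}\Omega^\circ$, the least angle of a lune containing it (see [21]). We call $\Omega$ *centrally symmetric* if it is invariant under $x\mapsto2(x\cdot o)o-x$ for some $o\in\Omega$.

**Lemma 3.2.** *Let $\Omega$ be convex.*

(i) *If $F\subset\Omega$ is compact and nonempty and $L$ is its convex hull, then every normal $\gamma$ of $L$ satisfies $\gamma([0,\ell(F)])\subset L$.*

(ii) *We have $\operatorname{th}(\Omega)\le\min\{\operatorname{wid}(\Omega),\operatorname{diam}\Omega\}$.*

(iii) *If $\operatorname{wid}(\Omega)>\pi/2$, then $\operatorname{th}(\Omega)=\operatorname{wid}(\Omega)$. If $\Omega$ is centrally symmetric, then $\operatorname{th}(\Omega)=2r(\Omega)$.*

*Proof.* Put $w=\ell(F)$. The compact set $L$ lies in an open hemisphere, so $L^\circ$ has interior points. We first show that

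$$\operatorname{diam}L^\circ\le\pi-w.\tag{3.1}$$

Let $v,v'\in L^\circ$ be at distance $\delta>0$, and put $e=(v'-v)/|v'-v|$. Since $e\cdot v=-e\cdot v'=-\sin(\delta/2)$, both $e$ and $-e$ are at distance at least $\delta/2$ from $L$. A point of $F$ nearest to $e$ gives a normal of $F$ with $\gamma(-s)=e$ and $s\ge\delta/2$. This circle meets $L$ in an arc which contains $\gamma(0)$ and stays at distance at least $\delta/2$ from $\pm e$. As $-e=\gamma(\pi-s)$, the length of the normal is at most $\pi-s-\delta/2\le\pi-\delta$. This proves (3.1).

By convexity, the normals of $L$ are the circles $\gamma(t)=p\cos t+v\sin t$ with $v\in L^\circ$ and $p\in L\cap v^\perp$. Since $w<\pi$, for (i) it suffices to show that $\gamma(w)\in L$.

If $w>\pi/2$, then $\gamma(w)$ is at distance $w-\pi/2$ from $v$. By (3.1) it is within $\pi/2$ of every point of $L^\circ$, so it belongs to $L^{\circ\circ}=L$.

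If $w\le\pi/2$, write $p=\sum\alpha_jp_j$ with $p_j\in F\cap v^\perp$ and $\alpha_j>0$. Then $\alpha=\sum\alpha_j\ge1$. Each circle $p_j\cos t+v\sin t$ is a normal of $F$ with length in $[w,\pi)$, so $p_j\cos w+v\sin w\in L$. Hence

$$\alpha\gamma(w)=\sum\alpha_j(p_j\cos w+v\sin w)+(\alpha-1)p\cos w$$

lies in the cone over $L$. This proves (i). Assertion (ii) follows from (i), (3.1) and $\Omega^\circ\subset L^\circ$.

If $\pi/2<w<\operatorname{wid}(\Omega)$, a sufficiently large compact convex $L\subset\Omega$ satisfies (3.1), and the argument for $w>\pi/2$ gives $\ell(L)\ge w$. Finally, let $\Omega$ be symmetric about $o$, and put $\rho=\operatorname{dist}(o,\partial\Omega)$. A supporting hemisphere at a nearest boundary point has its pole at distance $\pi/2-\rho$ from $o$. This pole and its mirror image show that $\operatorname{wid}(\Omega)\le2\rho\le2r(\Omega)$. Now use (ii) and Lemma 3.1. ∎

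The normal thickness can be much larger than $2r(\Omega)$. For a regular spherical simplex with dihedral angle $w>\pi/2$ it equals $w$, whereas the inradius tends to $\arcsin\big((q+1)^{-1/2}\big)$ as $w\downarrow\pi/2$.

## 4. Density of Zonal Translation Networks

We first show that an excess of zeros forces a holomorphic function to be exponentially small on a large disc.

**Lemma 4.1.** *Let $0<a<\pi d$. There are $\varepsilon,M>0$ with the following property. Let $I$ be a real interval with $|I|\ge M$, and let $Q$ be the open disc with diameter $I$. Suppose that $f$ is holomorphic in $Q$, that $|f|\le e^{a|\tau|}$, and that $f$ vanishes at no fewer than $d|I|-1$ integers. Then $|f|\le e^{-\varepsilon|I|}$ on some disc in $Q$ with real center and radius $\varepsilon|I|$.*

*Proof.* Fix $h\in(0,1/7)$ with $d-7h>a/\pi$, and let $0<\varepsilon<h$. Let $I'$ consist of the points of $I$ at distance at least $2h|I|$ from its ends. If the conclusion fails, each $u\in I'$ is within $\varepsilon|I|$ of a point where $|f|>e^{-\varepsilon|I|}$. Jensen's formula about that point, with radius $h|I|$, gives

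$$\sum_l\log^+\frac{h|I|}{|l-u|+\varepsilon|I|}\le\Big(\frac{2ah}\pi+(a+1)\varepsilon\Big)|I|,$$

where $l$ runs over the integer zeros. For large $M$, at least $(d-7h)|I|$ of them are at distance at least $3h|I|$ from the ends. Integration over $u\in I'$ yields

$$2(d-7h)\Big(h-\varepsilon-\varepsilon\log\frac h\varepsilon\Big)\le\frac{2ah}\pi+(a+1)\varepsilon.$$

This is false for small $\varepsilon$. ∎

**Theorem 4.2.** *Let $\mu\ne0$ be a complex measure on $S^q$ with $Y_l\mu=0$ for all $l\in\Lambda$, and suppose that $F=\operatorname{supp}\mu\ne S^q$. Then every normal of $F$ has length at least $2\pi D(\Lambda)$.*

*Proof.* Let $\|\mu\|=1$. Suppose that a normal $\gamma$ has length $\ell<2\pi D(\Lambda)$, and choose $a,d$ with $\ell/2<a<\pi d<\pi D(\Lambda)$. After decreasing $s$, the point $\gamma(0)$ is the only point of $F$ nearest to $\gamma(-s)$. Put

$$R=\pi-s,\qquad y_0=\gamma(R),\qquad b_0=-\gamma'(R),\qquad\theta_0=R-\ell/2.$$

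Then $\gamma(0)$ is the only point of $F$ at distance at least $R$ from $y_0$, and $\gamma_{y_0+ib_0}(\theta)=\gamma(R-\theta)$.

*Step 1. Separating the directions.* Suppose that $x\in F$ and $x\cdot(y_0+ib)=e^{i\theta}$ with $|\theta|\le\pi$. By (2.1), $|\theta|\le R$. If $b=b_0$, then $|\theta-\theta_0|\le\ell/2$. If $b\ne b_0$, then $\theta<R$.

By compactness we can therefore choose first $\eta>0$, and then $\delta\in(0,R)$, $\varrho\in(0,1)$ and an open neighborhood $O$ of $y_0$, with the following property. If $x\in F$, $y\in O$, $b\in S_y$, and $z=x\cdot(y+ib)$ satisfies $|z|>\varrho$, then

$$|\arg z-\theta_0|\le a\ \text{ when }|b-b_0|<\eta,\qquad \arg z\le R-\delta\ \text{ when }|b-b_0|\ge\eta.$$

We may also assume that $\operatorname{dist}(x,y)\le R'$ for these $x,y$ and some $R'\in(\pi/2,\pi)$, and that $\varrho\ge|\cos R'|$.

Fix $y\in O$. For $\xi>0$ define the holomorphic functions

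$$\Psi_1(\nu)=\int_{|b-b_0|<\eta}\int(x\cdot(y+ib))^\nu d\mu(x)\,db,\qquad\Psi_2(\nu)=\int_{|b-b_0|\ge\eta}\int(x\cdot(y+ib))^\nu d\mu(x)\,db.$$

Since $(x\cdot\zeta)^l\in H_l$, the function $\Psi_1$ vanishes at every positive $l\in\Lambda$. Put also

$$m=\int m_{\operatorname{dist}(x,y)}\,d\mu(x),\qquad\Psi(\nu)=\int e^{i(\nu+\lambda)t}dm(t).$$

In the sector $2\pi|\tau|<\xi\log(1/\varrho)$ we have $\varrho^\xi e^{\pi|\tau|}\le e^{-\pi|\tau|}$, and this bounds $|z^\nu|$ when $|z|\le\varrho$. Hence, in this sector,

$$|\Psi_1|\le e^{\theta_0\tau+a|\tau|},\qquad|\Psi_2|\le e^{(R-\delta)\tau}\ \ (\tau\ge0),\qquad|\Psi-\Psi_1-\Psi_2|\le C,\tag{4.1}$$

the last bound coming from Lemma 2.2.

*Step 2. Using the zeros.* Take a long system with $\#(\Lambda\cap I_n)\ge d|I_n|$, and let $\kappa>0$. Cut each $I_n$ with $v_n/u_n>1+\kappa$ into pieces whose endpoint ratios lie in $[\sqrt{1+\kappa},1+\kappa]$, and keep one piece on which the counting inequality persists. The system remains long. Intervals of length less than $M$ contribute a finite amount to $\sum|I_n|^2/u_n^2$, so we discard them. For small $\kappa$ the discs with diameters $I_n$ lie in the sector.

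Apply Lemma 4.1 to $e^{-i\theta_0\nu}\Psi_1(\nu)$ on each of these discs. We obtain disjoint half-discs in $\tau>0$, of radii $\varepsilon|I_n|/\pi$, on which

$$|\Psi_1|\le e^{-\varepsilon|I_n|+\pi\tau}\le1.$$

Their union $E$ satisfies $\iint_E|\nu|^{-2}d\xi\,d\tau\ge c\sum|I_n|^2/u_n^2=\infty$.

By (4.1), $|\Psi|\le Ce^{(R-\delta)\tau}$ on $E$. Also $|\Psi|\le Ce^{\pi\tau}$ for all $\tau>0$. Unless $\Psi\equiv0$, Lemma 2.5 applies to $u=\log C+\pi\tau-\log|\Psi|$. In either case

$$|\Psi(\nu)|\le Ce^{(R-\delta)\tau}\qquad\text{for all }\tau>0.$$

By the Paley–Wiener theorem, $m$ vanishes on $(R-\delta,\pi)$.

*Step 3. Returning to the sphere.* Let $\mu_y$ be the image of $\mu$ under $x\mapsto x\cdot y$. By the formula for $m_\theta$, we have shown that

$$\int_{u<v}(v-u)^{\lambda-1}(1-u^2)^{1/2-\lambda}d\mu_y(u)=0\qquad\text{for almost all }v<\cos(R-\delta).$$

Abel's integral equation has only the trivial solution, so $\mu_y=0$ on $[-1,\cos(R-\delta))$. This holds for every $y\in O$. Lemma 2.3, applied at $-y_0=\gamma(-s)$, gives $\mu=0$ on $B(\gamma(-s),s+\delta)$. That cap contains $\gamma(0)\in F$, a contradiction. ∎

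**Theorem 4.3.** *Let $\phi\in C[-1,1]$. If $\operatorname{th}(\Omega)\le2\pi D(\Lambda_\phi)$, then $\phi$ is universal on $\Omega$. If $\phi$ is universal on $\Omega$, then $r(\Omega)\le\pi D(\Lambda_\phi)$.*

*Proof.* If $\phi$ is not universal, Lemma 2.1 and Theorem 4.2 give a compact $F\subset\Omega$ with $\ell(F)\ge2\pi D(\Lambda_\phi)$. Then $\operatorname{th}(\Omega)>2\pi D(\Lambda_\phi)$ by Lemma 3.1.

Now suppose that $\Omega$ contains a closed cap with center $y$ and radius $\rho>\pi D(\Lambda_\phi)$. Lemma 2.4 and mollification give a nonzero $h\in C_c^\infty(-\rho,\rho)$ orthogonal to all $e^{\pm i(l+\lambda)t}$, $l\in\Lambda_\phi$. Replacing $h$ by its even part, or by $h'$ if $h$ is odd, we may take $h$ even. The smooth function

$$f=\int h(t)\cos(tA)\delta_y\,dt$$

is supported in the cap, and $Y_lf=0$ for $l\in\Lambda_\phi$. If $f$ were zero, then, since $2\lambda$ is an integer, $e^{i\lambda t}h(t)$ would be a trigonometric polynomial on $[-\pi,\pi]$. This is impossible because $h$ vanishes near $\pi$. By Lemma 2.1, $\phi$ is not universal. ∎

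Lemmas 3.1 and 3.2 now give a complete characterization.

**Corollary 4.4.** *Let $\Omega$ be a cap $B(o,\rho)$, $0<\rho\le\pi$, or a centrally symmetric convex set. Then $\phi\in C[-1,1]$ is universal on $\Omega$ if and only if $r(\Omega)\le\pi D(\Lambda_\phi)$.*

Thus $\phi$ is universal on some cap if and only if $D(\Lambda_\phi)>0$. The networks are dense on every compact $K\ne S^q$ if and only if $D(\Lambda_\phi)=1$. The case of the hemisphere says that the functions

$$u\mapsto\phi\Big(\frac{a\cdot u+b}{\sqrt{1+|u|^2}}\Big),\qquad|a|^2+b^2=1,$$

span a dense subspace of $C(R^q)$, for locally uniform convergence, if and only if $D(\Lambda_\phi)\ge1/2$.

## 5. Constructing Activations without the Density Property

To show that the normal thickness is the correct quantity, we use degrees concentrated in thin, widely separated blocks. For $0<d<1$ let $\Lambda_0=\{\lfloor j/d\rfloor:j\ge0\}$.

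**Lemma 5.1.** *Let $L$ be a nonempty closed set, and let $2\pi d<w<2\pi$. Suppose that $\gamma([0,w])\subset L$ for every normal $\gamma$ of $L$. Let $0<s<\pi/2$, and suppose that $U=\{x:\operatorname{dist}(x,L)<s\}\ne S^q$. Then there is $\varepsilon\in(0,1)$ such that every sequence of real polynomials*

$$P^{(N)}\in\bigoplus_{l\in\Lambda_0\cap[N,(1+\varepsilon)N]}H_l,\qquad\|P^{(N)}\|_{L^2(U)}\le1,$$

*tends weakly to zero in $L^2(U)$ as $N\to\infty$.*

*Proof.* Let $y\in L$ and $\zeta=y+ib\in V$. Then $\gamma_\zeta([-s/2,s))\subset U$. If $\gamma_\zeta(s)\notin U$, then $t\mapsto\gamma_\zeta(-t)$ is a normal of $L$, and so $\gamma_\zeta([-w,0])\subset L$. Put $U_j=\{x:\operatorname{dist}(x,S^q\setminus U)>j\eta\}$. By compactness there are $\eta\in(0,1)$ and an open set $O\supset L$ such that, for all $y\in O$ and $b\in S_y$,

$$\text{(A)}\ \ \gamma_\zeta([-s/2,s])\subset U_3\qquad\text{or}\qquad\text{(B)}\ \ \gamma_\zeta([-w,0])\subset U_3.$$

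In both cases $y\in U_3$. Fix $y\in O$, and fix $\chi\in C_c^\infty(U_1)$ equal to $1$ on $U_2$. All estimates below are uniform in $b$.

*Step 1. A wave packet.* With $n=\lfloor N/2\rfloor$, define $\omega_k$ by

$$\sum_k\omega_kz^k=\Big(\frac{1+z}2\Big)^n\sum_{k=N-n}^{2N}z^k.$$

Then $0\le\omega_k\le1$, with $\omega_k=1$ on $[N,2N]$ and $\omega_k=0$ outside $[N/2,3N]$. Put

$$\psi(t,x)=\sum_k\omega_kd_ke^{-i(k+\lambda)t}(x\cdot\zeta)^k.$$

This function satisfies $\partial_t^2\psi=(\Delta-\lambda^2)\psi$ and $\psi=O(N^q)$.

Since $d_k$ is a polynomial in $k$, the function $e^{i\lambda t}\psi$ is obtained by applying a fixed differential operator to $\sum\omega_kz^k$ and setting $z=e^{-it}x\cdot\zeta$. If $\operatorname{dist}(x,\gamma_\zeta(t))\ge\eta$, then $|1+z|/2\le\cos(\eta/2)$ by (2.1). Hence, for some $c_0>0$ depending only on $\eta$,

$$|\psi|+|\partial_t\psi|+|\nabla\psi|=O(e^{-3c_0N})\qquad\text{off }B(\gamma_\zeta(t),\eta).\tag{5.1}$$

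*Step 2. The individual harmonics.* Write $P=P^{(N)}=\sum_lP_l$ with $P_l\in H_l$. By Lemma 2.6 and the Hahn–Banach theorem, there are measures $\mu_l$ on $[-\eta,\eta]$, of norm at most $(C/\eta)^{2\varepsilon N+2}$, such that

$$\int\cos((k+\lambda)t)\,d\mu_l(t)=\delta_{kl}$$

for all integers $k,l\in[N,(1+\varepsilon)N]$. Thus $P_l=\int\cos(tA)P\,d\mu_l(t)$. On $U_1$ we may replace $P$ in this formula by $1_UP$, by the finite speed of propagation. We fix $\varepsilon$, depending only on $\eta$, so small that

$$\|P_l\|_{L^2(U_1)}=O(e^{c_0N}).\tag{5.2}$$

*Step 3. Propagation along $\gamma_\zeta$.* Put $\alpha_l(t)=\int\chi P_l\,\psi(t,\cdot)\,d\sigma$. Green's formula gives

$$\alpha_l''+(l+\lambda)^2\alpha_l=-\int P_l\,(2\nabla\chi\cdot\nabla\psi+\psi\,\Delta\chi)\,d\sigma.$$

By (5.1) and (5.2), the right side is $O(e^{-2c_0N})$ whenever $\gamma_\zeta(t)\in U_3$. Let $\beta_l$ solve $\beta_l''+(l+\lambda)^2\beta_l=0$ with the same initial values as $\alpha_l$ at $t=0$, and put $\Phi_b=\sum_l\beta_l$. By variation of constants,

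$$\Phi_b(t)=\int\chi P\,\psi(t,\cdot)\,d\sigma+O(e^{-c_0N})\tag{5.3}$$

on $[-s/2,s]$ in case (A), and on $[-w,0]$ in case (B).

We claim that for each $h\in C_c^\infty(-s/2,s)$,

$$\int h(t)\Phi_b(t)\,dt\to0\qquad\text{uniformly in }b.\tag{5.4}$$

In case (A) this follows from (5.3). Indeed, $\psi$ contains only time frequencies of modulus at least $N/2$, so $\int h(t)\psi(t,x)dt\to0$ uniformly.

In case (B), (5.3) gives $\Phi_b=O(N^q)$ on an interval of length $w>2\pi d$. The frequencies of $\Phi_b$ belong to $\pm(\Lambda_0+\lambda)$, a separated set of uniform density $d$. By Lemma 2.7(i), its coefficients are $O(N^q)$. There are $O(N)$ frequencies, all of modulus at least $N$, so (5.4) follows from the smoothness of $h$.

*Step 4. Averaging over the directions.* By (2.2),

$$\int_{S_y}\psi(0,x)\,db=\sum_k\omega_kd_kp_k(x\cdot y).$$

This zonal kernel has Funk–Hecke coefficient $1$ for $N\le l\le2N$. By (5.1), its truncation to $B(y,\eta)$ has coefficient $1+O(e^{-3c_0N})$. Since $\chi=1$ on $B(y,\eta)$, we obtain from (5.1) and (5.2)

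$$\int_{S_y}\alpha_l(0)\,db=(1+O(e^{-3c_0N}))P_l(y)+O(e^{-2c_0N}).$$

The left side is $O(N^qe^{c_0N})$, hence so is $P_l(y)$. Therefore the average of $\alpha_l(0)$ is $P_l(y)+O(e^{-c_0N})$. The same argument applied to $\partial_t\psi$ shows that the average of $\alpha_l'(0)$ is $-i(l+\lambda)P_l(y)+O(e^{-c_0N})$. Consequently, for all real $t$,

$$\int_{S_y}\Phi_b(t)\,db=\sum_le^{-i(l+\lambda)t}P_l(y)+O(Ne^{-c_0N}).\tag{5.5}$$

Let $g$ be real, smooth and supported in $(\cos s,1]$. By Lemma 2.2, $\hat g(l)=\int e^{i(l+\lambda)t}dm(t)$ for a real even measure $m$ compactly supported in $(-s,s)$. The numbers $\hat g(l)$ decrease rapidly and $2\lambda$ is an integer, so $m$ has a smooth density. Write this density as $h(t)+h(-t)$ with real $h\in C_c^\infty(-s/2,s)$. By (5.4) and (5.5),

$$\int g(x\cdot y)P(x)\,d\sigma(x)=2\operatorname{Re}\int h(t)\sum_le^{-i(l+\lambda)t}P_l(y)\,dt\to0.$$

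Let $u$ be a weak limit of a subsequence of $P^{(N)}$ in $L^2(U)$. Take $y_0\in L$ and $s'<s$. For $y$ near $y_0$ we have $y\in O$ and $B(y,s')\subset U$, so $\int_Ug(x\cdot y)u(x)d\sigma(x)=0$ whenever $g$ is supported in $(\cos s',1]$. By Lemma 2.3, $u=0$ on $B(y_0,s')$. These caps cover $U$, so $u=0$. ∎

**Theorem 5.2.** *Let $\Omega$ be convex and $0\le d\le1$. Every $\phi\in C[-1,1]$ with $D(\Lambda_\phi)\ge d$ is universal on $\Omega$ if and only if $\operatorname{th}(\Omega)\le2\pi d$. If $\operatorname{th}(\Omega)>2\pi d$, universality fails for some entire $\phi$ with $D(\Lambda_\phi)=d$.*

*Proof.* Sufficiency is contained in Theorem 4.3. Let $\operatorname{th}(\Omega)>2\pi d$. If $d=0$, take $\phi$ constant. If $d>0$, Lemma 3.2(i) provides $L\subset\Omega$ and $w$ as in Lemma 5.1. Choose $s$ so that $\overline U\subset\Omega$.

Let $X_N$ be the subspace of real $L^2(U)$ spanned by the real harmonics with degrees in $\Lambda_0\cap[N,(1+\varepsilon)N]$. Let $\Pi_N$ be the orthogonal projection onto $X_N$. By Lemma 5.1, $\Pi_N\to0$ strongly, hence in norm on every finite dimensional subspace. We can thus choose $N_k>2N_{k-1}$ inductively so that

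$$\|\Pi_{N_k}f\|\le4^{-k}\|f\|\qquad\text{for }f\in\operatorname{span}\{1\}+X_{N_1}+\dots+X_{N_{k-1}}.$$

For such $f$ and any $f_k\in X_{N_k}$ we have $\|f+f_k\|\ge(1-4^{-k})\|f\|$. Therefore

$$\|1+f_1+\dots+f_k\|\ge\prod_{j\ge1}(1-4^{-j})\,\|1\|\ge\tfrac23\|1\|,\qquad f_j\in X_{N_j}.\tag{5.6}$$

Put $\Lambda=\Lambda_0\cap\bigcup_k[N_k,(1+\varepsilon)N_k]$. The blocks form a long system, and $\#(\Lambda_0\cap I)=d|I|+O(1)$ for intervals $I\subset[0,\infty)$. Hence $D(\Lambda)=d$. The function $\phi=\sum_{l\in\Lambda}e^{-l^2}p_l$ is entire and has $\Lambda_\phi=\Lambda$. By (5.6), its networks cannot approximate the constant function in $L^2(U)$, and hence cannot do so in $C(\overline U)$. ∎

## 6. Constructing Bounded Zonal Translation Operators

Density on $K$ allows the approximants to be very large outside $K$. We now ask when they can be kept bounded on the whole sphere and chosen linearly.

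Let $L^2_\Lambda$ be the closure in $L^2=L^2(S^q)$ of $\mathcal P_\Lambda=\operatorname{span}\{H_l:l\in\Lambda\}$. For an integer $k\ge1$ let $W^k$ be the Sobolev space with norm

$$\|f\|_{W^k}^2=\sum_l(1+l)^{2k}\|Y_lf\|_2^2.$$

With $\kappa_l=\binom{l+\lambda}{l}^{1/2}$, the functions $e_{l,\zeta}(x)=\kappa_l(x\cdot\zeta)^l$ are unit vectors of $H_l$. Define

$$Tf(\zeta)=\sum_l\sqrt{d_l}\,\langle f,e_{l,\zeta}\rangle,\qquad\zeta\in V.$$

Give $V$ its invariant probability measure. By Schur's orthogonality relations, the $l$th term has norm $\|Y_lf\|_2$. It is multiplied by $e^{-ilt}$ under $\zeta\mapsto e^{it}\zeta$. Hence $T$ is an isometry into $L^2(V)$, and it carries multiplication by the degree into differentiation along this circle action, up to a constant factor. By Leibniz's rule, $T^*\vartheta T$ is bounded on $L^2$ and on $W^k$ for each $\vartheta\in C^\infty(V)$.

The sequences $\kappa_l$ and $\sqrt{d_l}\kappa_l$ have $j$th differences $O(l^{q-j})$ for every $j$. Summation by parts shows that their power series are smooth on the closed unit disc except at $z=1$.

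**Lemma 6.1.** *Let $J$ be an open arc of the unit circle of length less than $2\pi D_-(\Lambda)$. There is a bounded sequence $(c_l)_{l\ge0}$, vanishing outside $\Lambda$, such that*

$$G(z)=\sum_{l\ge0}(1-c_l)\sqrt{d_l}\,\kappa_lz^l$$

*is smooth on $\{|z|<1\}\cup J$.*

*Proof.* Regard $J$ as an interval of angles. The set $\Gamma=\Lambda\cup\{-1,-2,\dots\}$ has lower uniform density $D_-(\Lambda)$. For $h\in C_c^\infty(J)$ put $H(\nu)=\int h(t)e^{i\nu t}dt$. Let $\varphi$ be a Schwartz function with $\varphi(0)=1$ and with spectrum in a sufficiently small interval about $0$. Apply Lemma 2.7(ii) to $H(\cdot)\varphi(\cdot-j)$ and sum over the integers $j$. This gives

$$\sum_{j\in Z}|H(j)|\le C\sum_{l\in\Gamma}|H(l)|.$$

By the Hahn–Banach theorem there is a bounded sequence $c_l$ supported on $\Gamma$ with $\sum c_lH(l)=\sum H(l)$ for all such $h$. Thus the distribution $\sum_{l\in Z}(1-c_l)e^{ilt}$ vanishes on $J$. The boundary value of $G$ is its convolution with $\sum_{l\ge0}\sqrt{d_l}\kappa_le^{ilt}$, which is smooth away from $t=0$. So the boundary value is smooth on $J$, and $G$ is smooth up to $J$. ∎

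**Lemma 6.2.** *Let $\Omega$ be convex with $\operatorname{diam}\Omega\le2\pi D_-(\Lambda)$. Let $K\subset\Omega$ be compact, and let $k\ge1$. There is a linear operator $\mathcal E:L^2\to L^2_\Lambda$, bounded on $L^2$ and on $W^k$, such that $\mathcal Ef=f$ on $K$.*

*Proof.* Choose a compact convex $K_1\subset\Omega$ and a smooth $\chi$, supported in the interior of $K_1$, with $\chi=1$ on $K$. Then $\operatorname{diam}K_1<2\pi D_-(\Lambda)$.

For each $\zeta\in V$, the set $\{x\cdot\zeta:x\in K_1\}$ meets the unit circle in a possibly empty arc of length at most $\operatorname{diam}K_1$. By compactness there are a finite smooth partition of unity $\{\vartheta_j\}$ on $V$ and arcs $J_j$ as in Lemma 6.1 such that

$$x\cdot\zeta\in\{|z|<1\}\cup J_j\qquad\text{for }x\in K_1,\ \zeta\in\operatorname{supp}\vartheta_j.$$

Let $c_l^{(j)}$ and $G_j$ correspond to $J_j$, and put

$$\mathcal E_0=\sum_j\Big(\sum_lc_l^{(j)}Y_l\Big)T^*\vartheta_jT.$$

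This operator maps into $L^2_\Lambda$ and is bounded on $L^2$ and on $W^k$. Since $T^*T=I$, Abel summation gives, on $K_1$,

$$f(x)-\mathcal E_0f(x)=\sum_j\int_VG_j(x\cdot\zeta)\vartheta_j(\zeta)Tf(\zeta)\,d\zeta.$$

The kernels are smooth. Hence $\chi(I-\mathcal E_0)$ is compact from $L^2$ to $W^k$, with range in $\chi C^\infty$.

Next, $\chi\mathcal P_\Lambda$ is dense in $\chi C^\infty$ for the norm of $W^k$. Indeed, suppose that a distribution $u$ annihilates $\chi\mathcal P_\Lambda$. Convolve $\chi u$ with a smooth zonal kernel of small support. The result has compact support in $\Omega$ and is orthogonal to $\mathcal P_\Lambda$. Since $\operatorname{th}(\Omega)\le\operatorname{diam}\Omega\le2\pi D(\Lambda)$, it vanishes by Theorem 4.2 and Lemma 3.1. Hence $\chi u=0$.

By compactness and this density, there is a bounded finite rank operator $S:L^2\to\mathcal P_\Lambda$ such that $\mathcal R=\chi(I-\mathcal E_0-S)$ has norm at most $1/2$ from $L^2$ to $W^k$. Then $I-\mathcal R$ is invertible on both spaces. On $K$ we have $(\mathcal E_0+S)g=(I-\mathcal R)g$ for every $g$. So $\mathcal E=(\mathcal E_0+S)(I-\mathcal R)^{-1}$ has the required properties. ∎

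We now take $\Lambda=\Lambda_\phi$ and apply the quadrature construction of [4] and [5] to $\mathcal Ef$. For $m\ge N\ge1$ choose nodes $y_j$ and weights $a_j\ge0$, $O(m^q)$ in number, which integrate all polynomials of degree $2m$ exactly against $\sigma$ (see [22]). Define

$$g_N=\sum_{l\in\Lambda_\phi,\ l\le N}\frac{Y_l(\mathcal Ef)}{\hat\phi(l)},\qquad M_{N,m}(f,x)=\sum_ja_jg_N(y_j)\phi(x\cdot y_j),$$

and put

$$\alpha_N^\phi=\max_{l\in\Lambda_\phi,\ l\le N}|\hat\phi(l)|^{-1},\qquad E_m(\phi)=\Big(\sum_{l>m}d_l|\hat\phi(l)|^2\Big)^{1/2},$$

an empty maximum being zero.

**Theorem 6.3.** *Let $\Omega$ be convex and $\phi\in C[-1,1]$. The following are equivalent.*

(a) $\operatorname{diam}\Omega\le2\pi D_-(\Lambda_\phi)$.

(b) *For every compact $K\subset\Omega$ there are linear operators $M_N:L^2\to\mathcal N_\phi$, uniformly bounded on $L^2(S^q)$, with $\|M_Nf-f\|_{L^2(K)}\to0$ for all $f\in L^2$.*

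(c) *For every compact $K\subset\Omega$, each $f\in L^2(K)$ is the limit in $L^2(K)$ of a sequence from $\mathcal N_\phi$ that is bounded in $L^2(S^q)$.*

*If (a) holds, the operators constructed above for given $K$ and $k$ satisfy*

$$\|M_{N,m}(f)-f\|_{L^2(K)}\le C\big(N^{-k}\|f\|_{W^k}+\alpha_N^\phi E_m(\phi)\|f\|_2\big),\qquad f\in W^k,\tag{6.1}$$

*with $C$ independent of $f$, $N$ and $m$.*

*Proof.* Assume (a), and put $S_N=\sum_{l\le N}Y_l$. If $\phi(x\cdot y_j)$ is replaced in $M_{N,m}(f)$ by its $m$th Legendre partial sum, the quadrature is exact and the result is $S_N\mathcal Ef$. Hence

$$\|M_{N,m}(f)-S_N\mathcal Ef\|_2\le E_m(\phi)\sum_ja_j|g_N(y_j)|\le E_m(\phi)\|g_N\|_2\le C\alpha_N^\phi E_m(\phi)\|f\|_2.$$

The middle step uses the Cauchy–Schwarz inequality and exactness for $|g_N|^2$. Also $\mathcal Ef=f$ on $K$ and $\|\mathcal Ef-S_N\mathcal Ef\|_2\le CN^{-k}\|f\|_{W^k}$. This proves (6.1). Choosing $m=m(N)$ with $\alpha_N^\phi E_m(\phi)\le N^{-k}$ gives (b). Clearly (b) implies (c).

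Assume (c) and suppose that (a) fails. Then $\Omega$ contains an arc $\gamma_\zeta([0,w])$ with $2\pi D_-(\Lambda_\phi)<w<\pi$. Let $K\subset\Omega$ be a compact neighborhood of this arc. Taking weak limits in (c), we see that restriction maps $L^2_{\Lambda_\phi}$ onto $L^2(K)$. Its adjoint is therefore bounded below:

$$\sum_{l\in\Lambda_\phi}\|Y_lf\|_2^2\ge c\|f\|_2^2\qquad\text{for all }f\text{ supported in }K.\tag{6.2}$$

For $h\in L^2[0,w]$ write $h_l=\frac1{2\pi}\int h(t)e^{-ilt}dt$, and put

$$\mathcal Jh(x)=\sum_{l\ge0}h_le_{l,\zeta}(x)=\frac1{2\pi}\int_0^wh(t)\sum_{l\ge0}\kappa_l(e^{-it}x\cdot\zeta)^l\,dt.$$

For $x\notin K$ and $t\in[0,w]$, the point $e^{-it}x\cdot\zeta$ stays away from $1$, by (2.1). The kernel is bounded there, so $1_{S^q\setminus K}\mathcal J$ is compact.

Apply Lemma 2.7(iii) to $\Gamma_n=\Lambda_\phi\cup\{l\in Z:l\le n\}$, whose lower uniform density is $D_-(\Lambda_\phi)$. We obtain $h^{(n)}\in L^2[0,w]$ with

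$$\sum_{l\in Z}|h_l^{(n)}|^2=1,\qquad\sum_{l\in\Gamma_n}|h_l^{(n)}|^2\le\frac1n.$$

Then $h^{(n)}\to0$ weakly, so $1_{S^q\setminus K}\mathcal Jh^{(n)}\to0$ in norm. Thus $f_n=1_K\mathcal Jh^{(n)}$ satisfies $\|f_n\|_2\to1$ and $\sum_{l\in\Lambda_\phi}\|Y_lf_n\|_2^2\to0$. This contradicts (6.2). ∎

For example, suppose that (a) holds and that $e^{-Cl}\le|\hat\phi(l)|\le e^{-cl}$ for all large $l\in\Lambda_\phi$. Then one can take $m=O(N)$ in (6.1). Networks with $n$ prescribed centers and linearly chosen coefficients then approximate the unit ball of $W^k$ in $L^2(K)$ with error $O(n^{-k/q})$, the same order as when no coefficient vanishes.
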